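# Estimating the Error Distribution Function in Nonparametric Regression with Arbitrary Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression models whose errors are i.i.d., independent of the covariates, and have mean zero, finite variance and a density that is Hölder of order $\xi$. The covariates may have any joint law on any space, provided the regression function can be approximated in root mean square at the rate $k^{-\alpha}$ by given linear spaces of dimension $k$. We construct an estimator of the error distribution function that uses neither $\alpha$ nor $\xi$. If $\alpha>1/4$ and $\xi>1/(2\alpha)$, it equals the empirical distribution function of the errors plus the density times their average, uniformly up to $o_p(n^{-1/2})$. For regression functions of Hölder order $s$ on $[0,1]^m$ this applies with $\alpha=s/m$ under every design. In that model, with the worst case also taken over designs, the estimator attains the minimax exponent for all $s$ and $\xi$, and the root-$n$ rate is impossible if $s<m/4$ or $\xi<m/(2s)$.

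## 1. Introduction and Main Results

Our setting is the regression model
$$Y_j=r(X_j)+\varepsilon_j,\qquad j=1,\dots,n,$$
in which the errors are i.i.d. with distribution function $F$ and density $f$, and are independent of $(X_1,\dots,X_n)$. The covariates take values in any measurable space and may be deterministic or dependent. We seek an estimator $\hat F$ for which
$$\mathcal R_n=\sup_{t\in\mathbb R}\Big|\hat F(t)-\frac1n\sum_{j=1}^n\mathbf 1[\varepsilon_j\le t]-f(t)\frac1n\sum_{j=1}^n\varepsilon_j\Big|$$
is of order $o_p(n^{-1/2})$.

Müller, Schick and Wefelmeyer (2009) proved this for the empirical distribution function of local polynomial residuals. They need i.i.d. covariates with a density on $[0,1]^m$ that is bounded and bounded away from zero, a regression function of Hölder order $s>3m/2$, an error moment of order above $4s/(2s-m)$, and an error density of Hölder order $\xi>m/(2s-m)$. Using a different estimator, we drop the condition on the covariates and replace smoothness of $r$ by mean square approximability. In their model it then suffices that $s>m/4$, that $\xi>m/(2s)$ and that the variance is finite.

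Write $s=d+\gamma$ with an integer $d\ge0$ and $0<\gamma\le1$. The *Hölder norm of order $s$* of a function is the largest supremum norm of its derivatives of orders $0,\dots,d$ plus the largest $\gamma$-Hölder constant of those of order $d$. For a vector $x$ indexed by a subset of $\{1,\dots,n\}$ put $\|x\|^2=n^{-1}\sum_i x_i^2$. We write $\|\cdot\|_{op}$ for the spectral norm and $\operatorname{ave}$ for an arithmetic mean.

Let $\mu=(r(X_1),\dots,r(X_n))$. For $k=1,\dots,n$ let $V_k$ be a known subspace of $\mathbb R^n$ of dimension at most $k$, depending measurably on the covariates. A typical choice is the span of $k$ basis functions evaluated at $X_1,\dots,X_n$. Let $\bar V_k$ be the span of $V_k$ and the constant vector, and set $\Delta_k=\min_{v\in\bar V_k}\|\mu-v\|$. We make two assumptions, with constants $\alpha,\xi>0$ and $M\ge1$.

**(A)** $E[\Delta_k^2]\le M(\log n)^Mk^{-2\alpha}$ for $k=1,\dots,n$.

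**(F)** The density $f$ has mean zero, and its variance and its Hölder norm of order $\xi$ are at most $M$.

Everything except $\alpha$, $\xi$ and $M$ may change with $n$, so our results hold uniformly over (A) and (F).

The estimator is defined for large $n$. Put
$$J=\lceil(\log n)^{1/3}\rceil,\qquad \lambda=\exp((\log n)^{3/4}),\qquad N=\frac n{(\log n)^2},\qquad k_l=\Big\lfloor\frac n{\lambda^24^l}\Big\rfloor,$$
where the *level* $l$ runs from $0$ to the largest $L$ with $k_L\ge1$. Note that $\lambda=n^{o(1)}$, that $\lambda^J$ grows faster than any power of $n$, and that $n^{1/2}/(2\lambda)<2^L\le n^{1/2}/\lambda$. There are four steps.

*Blocks.* Let $T$ be the set of indices not yet used. Call $S\subset T$ a *block of level $l$* if $|S|\le3N$, if the least squares fit in $\bar V_{k_l}$ to data on $S$ is unique on $T$, and if the matrix $W$ mapping the data on $S$ to the fitted values on $T\setminus S$ satisfies
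$$\|W\|_{op}^2\le2(\log n)^2,\qquad \max_i\sum_jW_{ij}^2\le4(\log n)^4\lambda^{-2}4^{-l}.\tag{1.1}$$
By Proposition 1 in Section 4, such a block exists whatever the covariates are. We take the first one in a fixed ordering of subsets. Remove successively $J$ *pilot blocks* of each level, then the set $S_0$ of the first $\lceil N\rceil$ unused indices, and then $J$ *main blocks* of each level. Let $W_{l1},\dots,W_{lJ}$ be the matrices of the main blocks of level $l$. The set $I$ of remaining indices depends only on the covariates, and $n-|I|=O(JLN)=o(n)$.

*Pilot.* For $i$ outside the pilot blocks, let $m_{li}$ be the median of the $J$ fitted values at $i$ computed from the responses in the pilot blocks of level $l$. Start at $m_{Li}$ and, for $l=L-1,\dots,0$ in turn, move to the nearest point of $[m_{li}-2^{-l},m_{li}+2^{-l}]$. Call the result $p_i$.

*Residuals.* With $\psi=\arctan$, set
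$$\hat\kappa=\operatorname*{ave}_{j\in S_0}\psi'(Y_j-p_j),\qquad Y_j^*=p_j+\psi(Y_j-p_j)/\hat\kappa .$$
Let $R_{lai}$, $i\in I$, be the numbers $Y_i-(W_{la}Y^*)_i$ minus their average over $I$. For nonempty $A\subset\{1,\dots,J\}$ put
$$R_{lAi}=\operatorname*{ave}_{a\in A}R_{lai},\qquad c_A=(-1)^{J-|A|}|A|^J/J!.$$

*Frequency bands.* Fix a real, even Schwartz function $K$ whose Fourier transform $\int K(x)e^{-iux}dx$ equals one near zero and vanishes outside $[-1,1]$. Put $K_l(x)=2^lK(2^lx)$ for $l\ge0$, $K_{-1}=0$, and $\chi_l(t)=\int_{-\infty}^t(K_l-K_{l-1})$. Our estimator is
$$\hat F(t)=\sum_{l=0}^L\sum_Ac_A\operatorname*{ave}_{i\in I}\chi_l(t-R_{lAi}).$$

Band $l$ sees the errors only at resolution $2^{-l}$, and $k_l$ is nearly the largest dimension for which the noise of a fit stays below this resolution. The weights $c_A$ cancel the effect of that noise. Centering cancels the linear effect of the approximation error.

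Let $\mathscr G$ be the $\sigma$-field generated by the covariates and by the errors in $S_0$ and the pilot blocks, and let $\bar\varepsilon_I=\operatorname{ave}_{i\in I}\varepsilon_i$. Constants $C$ and factors $n^{o(1)}$ are deterministic and do not depend on $l$. Section 2 contains the proof of the following lemma.

**Lemma 1.** *Suppose (A) and (F) hold. Then*
$$R_{lai}=\varepsilon_i-\bar\varepsilon_I-b_{lai}-z_{lai},\qquad i\in I,$$
*where the vectors $b_{la}$ and $z_{la}$ have coordinate sum zero and do not involve the errors in $I$. The $b_{la}$ are $\mathscr G$-measurable. Given $\mathscr G$, the $z_{la}$ are independent and centered, with covariance matrices $\Gamma_{la}$. On an event in $\mathscr G$ with probability tending to one we have, for all $l$ and $a$,*
$$\|b_{la}\|\le g_l=n^{o(1)}\big((4^l/n)^\alpha+n^{-1/2}\big),\tag{1.2}$$
$$\|\Gamma_{la}\|_{op}\le C(\log n)^2,\qquad \max_i(\Gamma_{la})_{ii}\le4^{-l}/\lambda.\tag{1.3}$$
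*Moreover, the probability of $\Omega=\{\max_{l,a,i}2^l|z_{lai}|\le\lambda^{-1/2}\}$ tends to one.*

**Theorem 1.** *Suppose (A) and (F) hold, and put*
$$\rho=\min\Big\{2\alpha,\ \frac{\alpha(1+\xi)}{2\alpha+1}\Big\}.$$
*Then $\mathcal R_n=o_p(n^{-1/2}+n^{-\rho'})$ for every $\rho'<\rho$. In particular, $\mathcal R_n=o_p(n^{-1/2})$ if $\alpha>1/4$ and $\xi>1/(2\alpha)$.*

*Proof.* Here and in Section 4, $x\lesssim y$ means $x\le\lambda^{o(1)}y$ with a deterministic factor that does not depend on $l$. Such a factor absorbs powers of $\log n$ and terms $C^J$. In particular $\sum_A|c_A|\le(2e)^J\lesssim1$. Also $\sum_Ac_A=1$ by (4.1).

Let $B_l(t)=E[\chi_l(t-\varepsilon_1)]$, so that $B_l=F*(K_l-K_{l-1})$. All moments of $K$ of positive order vanish, and Taylor's formula gives
$$\|F*K_l-F\|_\infty\le C2^{-l(1+\xi)}.\tag{1.4}$$
Bernstein's inequality states that $\|B'\|_\infty\le\omega\|B\|_\infty$ if $B$ is bounded with spectrum in $[-\omega,\omega]$. Hence, with $C$ independent of $q$,
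$$\|B_l^{(q)}\|_\infty\le C2^{-l(1+\xi)}2^{lq},\qquad q=0,1,\dots.\tag{1.5}$$

Let $F_I$ be the empirical distribution function of the errors in $I$, and let $\delta_{lAi}=\operatorname{ave}_{a\in A}(b_{lai}+z_{lai})$. By Lemma 1,
$$\hat F(t-\bar\varepsilon_I)=F_I*K_L(t)+\sum_lD_l(t)+|I|^{-1/2}\sum_l\sum_Ac_AZ_{lA}(t),\tag{1.6}$$
where
$$D_l(t)=\sum_Ac_A\operatorname*{ave}_{i\in I}B_l(t+\delta_{lAi})-B_l(t),$$
$$Z_{lA}(t)=|I|^{-1/2}\sum_{i\in I}\big[\chi_l(t+\delta_{lAi}-\varepsilon_i)-\chi_l(t-\varepsilon_i)-B_l(t+\delta_{lAi})+B_l(t)\big].$$

Put $u_l=\min(1,2^lg_l)$. With $\omega=2^l\in[1,n^{1/2}]$ we have
$$u_l^2\le n^{o(1)}\big(\min(1,\omega^{2+4\alpha}n^{-2\alpha})+\omega^2/n\big).$$
Multiply by $\omega^{-\theta}$, where $\theta>0$. The first term is then largest at $\omega=1$ or $\omega=n^{\alpha/(2\alpha+1)}$, and the second at $\omega=1$ or $\omega=n^{1/2}$. Thus
$$\max_l2^{-l\theta}u_l^2\le n^{o(1)}\big(n^{-2\alpha}+n^{-\theta\alpha/(2\alpha+1)}+n^{-1}\big).\tag{1.7}$$

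We now work on the event where (1.2) and (1.3) hold. Proposition 2 and (1.5) yield
$$E\big[\mathbf 1_\Omega\|D_l\|_\infty\mid\mathscr G\big]\lesssim2^{-l(1+\xi)}u_l^2+n^{-1/2}\big(2^{-l\xi}u_l+\lambda^{-1/2}\big).$$
By (1.7) with $\theta=1+\xi$ and $\theta=2\xi$, we get $\sum_l\|D_l\|_\infty=o_p(n^{-1/2}+n^{-\rho'})$.

On $\Omega$ we have $\operatorname{ave}_i|\delta_{lAi}|\le2g_l+2^{-l}\lambda^{-1/2}$, which tends to zero for $l=0$. Condition on the covariates and on all errors outside $I$. Proposition 3 and (1.7) with $\theta=2$ bound the fourth moment of $\|Z_{lA}\|_\infty$ by $C\lambda^{-1/2}$. The last term of (1.6) is therefore uniformly $O_p(n^{-1/2}\lambda^{-1/8+o(1)})=o_p(n^{-1/2})$.

Since $f\le M$, the oscillation of $F_I-F$ over intervals of vanishing length is $o_p(n^{-1/2})$, by asymptotic equicontinuity of the uniform empirical process. Together with (1.4) and the integrability of $K$, this gives $\|F_I*K_L-F_I\|_\infty=o_p(n^{-1/2})$. Together with $\bar\varepsilon_I=O_p(n^{-1/2})$ and the Hölder continuity of $f$, it gives
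$$\sup_t|F_I(t+\bar\varepsilon_I)-F_I(t)-f(t)\bar\varepsilon_I|=o_p(n^{-1/2}).$$
Finally, $I$ is independent of the errors and omits $o(n)$ indices. So $F_I$ and $\bar\varepsilon_I$ differ from their full-sample versions by $o_p(n^{-1/2})$. Evaluating (1.6) at $t+\bar\varepsilon_I$ completes the proof. □

For covariates in $[0,1]^m$, one choice of spaces serves all Hölder classes and all designs. Divide the cube into $q^m$ equal cells, and call a cell *occupied* if it contains a covariate. Let $d_n$ be the dimension of the space of polynomials of degree at most $\lceil\log n\rceil$ in $m$ variables. Given $k$, take the largest $q\le n$ with at most $k/d_n$ occupied cells, and let $V_k$ consist of the piecewise polynomials of that degree on these cells. If there is no such $q$, take $V_k=\{0\}$.

**Corollary 1.** *Suppose (F) holds and $r$ has Hölder norm of order $s$ at most $M$ on $[0,1]^m$. Use the spaces just defined. Then $\mathcal R_n=o_p(n^{-1/2})$ for every joint law of the covariates on the cube, provided $s>m/4$ and $\xi>m/(2s)$. If the covariates lie in a set that meets at most $Mq^{m_0}$ cells for each $q$, where $1\le m_0\le m$, then $m$ may be replaced by $m_0$ in both conditions.*

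*Proof.* The first claim is the case $m_0=m$. If $k\ge Md_n$, the chosen $q$ is at least $\lfloor(k/(Md_n))^{1/m_0}\rfloor$. Taylor's formula then gives $\Delta_k\le C(Md_n/k)^{s/m_0}$ for large $n$. For smaller $k$ the same bound holds because $r$ is bounded. Since $d_n\le C(\log n)^m$, assumption (A) holds with $\alpha=s/m_0$ and a larger $M$. □

The next result is proved in Section 3. Let $\mathscr P$ be the set of pairs $(r,f)$ such that $r$ has Hölder norm of order $s$ at most one on $[0,1]^m$ and $f$ satisfies (F). For a given sequence of designs, call $\epsilon_n$ a *lower rate* if
$$\liminf_{n\to\infty}\ \inf_{\tilde F}\ \sup_{(r,f)\in\mathscr P}P(\|\tilde F-F\|_\infty\ge\epsilon_n)\ge1/2,$$
where the infimum extends over all estimators.

**Theorem 2.** *Let $s,\xi>0$ and $\alpha=s/m$, and let $M$ be sufficiently large. There is a constant $C$ such that each of the following, multiplied by $(\log n)^{-C}$, is a lower rate for some sequence of designs of the stated kind:*

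(a) *$n^{-\alpha(1+\xi)/(2\alpha+1)}$, for i.i.d. covariates with densities bounded by $2^m$;*

(b) *$n^{-4\alpha/(4\alpha+1)}$, for i.i.d. covariates with densities bounded by $2^m$;*

(c) *$n^{-2\alpha}$, for deterministic covariates.*

**Remark 1.** The rate $n^{-1/2}$ cannot be improved even if $r$ is known. Theorem 1, the proof of Corollary 1, and parts (a) and (c) therefore show that the minimax rate over $\mathscr P$ and all designs is $n^{-\min(1/2,\rho)+o(1)}$. One estimator attains it for all $s$ and $\xi$. By (a) and (b), uniform root-$n$ estimation fails for $s<m/4$ or $\xi<m/(2s)$ even among i.i.d. designs with bounded densities. These designs vary with $n$ and have gaps, so we do not claim that the condition on $\xi$ is necessary when the covariate density is bounded away from zero. We also leave open whether the expansion holds when $s=m/4$ or $\xi=m/(2s)$.

**Remark 2.** If $f$ is fixed, $\alpha>1/4$ and $\xi>1/(2\alpha)$, Theorem 1 shows that $n^{1/2}(\hat F-F)$ converges weakly to the centered Gaussian process with the covariances of $\mathbf 1[\varepsilon_1\le t]+f(t)\varepsilon_1$. Müller, Schick and Wefelmeyer (2004) identified this as the efficient limit in the classical nonparametric model. Our $\hat F$ need not be monotone, and $J$, $\lambda$ and $N$ were chosen for the asymptotics rather than for moderate samples.

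**Remark 3.** The first claim of Corollary 1 extends to i.i.d. covariates with any fixed law on $\mathbb R^m$, without moment conditions, if $r$ has finite Hölder norm on $\mathbb R^m$. Keep only the observations with $X_j\in[-\log n,\log n]^m$, rescale this cube, and condition on the covariates. The Hölder norm grows by a power of $\log n$, which (A) permits. The $o_p(n)$ discarded observations are negligible, as in the last step of the proof of Theorem 1.

**Remark 4.** In the following two examples the dimension does not enter the conditions for the expansion.

(i) Suppose the coefficients of $r$ in an orthonormal tensor product basis of $L_2([0,1]^m)$ satisfy $\sum_{v\in\mathbb N^m}\theta_v^2(v_1\cdots v_m)^{2s}<\infty$, and the $X_j$ have uniformly bounded densities. Let $V_k$ be spanned by the $k$ basis functions with the smallest products $v_1\cdots v_m$. At most $x(1+\log x)^{m-1}$ indices have product at most $x$, so (A) holds with $\alpha=s$. Thus mixed smoothness $s>1/4$ and $\xi>1/(2s)$ suffice for every fixed $m$.

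(ii) Suppose the $X_j$ lie in a separable Hilbert space, $E\langle X_j,X_j\rangle$ is bounded, and $r(x)=c+\langle\theta,x\rangle$. Let $V_k$ be spanned by the $k$ leading eigenvectors of the Gram matrix of the covariates. The next eigenvalue is at most the trace divided by $k$, so $\Delta_k^2\le\langle\theta,\theta\rangle\operatorname{ave}_j\langle X_j,X_j\rangle/k$. Hence $\alpha=1/2$, and $\xi>1$ suffices. This covers functional linear regression without further eigenvalue conditions. It also covers every $r$ in the reproducing kernel Hilbert space of a known bounded kernel.

**Remark 5.** Expansions for nonparametric residuals were obtained by Akritas and Van Keilegom (2001) and Müller, Schick and Wefelmeyer (2007) for one covariate, and by Neumeyer and Van Keilegom (2010) for several. The first and last of these allow heteroscedastic errors, which we do not treat. All three need a covariate density bounded away from zero on a compact set. Chen and Lockhart (2001) allow arbitrary designs, but in a correctly specified linear model whose dimension $p$ satisfies $p^3\log^2p=o(n)$. Mammen (1996) describes the bias of the residual empirical process when $p^2/n\to\infty$. Our fits are misspecified and have dimensions up to $n^{1-o(1)}$.

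The threshold $m/4$ is known for the error *variance*; see Cai, Levine and Wang (2009), Shen, Gao, Witten and Han (2020), and Aronow and Lopatto (2026). Parts (b) and (c) of Theorem 2 adapt arguments from that literature, and designs with gaps are used by Shen et al. The new lower bound is (a).

**Remark 6.** Several of our tools are borrowed. The blocks rest on leverage-based row sampling; see Cohen et al. (2015). The pilot combines the median device of Nemirovsky and Yudin (1983) with the adaptation rules of Lepski (1990) and Goldenshluger and Nemirovski (1997). The $Y_j^*$ are one-step pseudo-responses in the spirit of Bickel (1975). The $c_A$ come from the classical polarization identity and define a generalized jackknife. Bias reduction through products of independent estimators is developed by Koltchinskii and Li (2023). The property of lattice Gaussians used in Section 3 is the smoothing phenomenon of Micciancio and Regev (2007).

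## 2. Proof of Lemma 1

By (A) and Markov's inequality, with probability tending to one we have $\Delta_{k_l}^2\le M(\log n)^{M+2}k_l^{-2\alpha}$ for all $l$. We condition on covariates with this property. The matrix $W$ of a block of level $l$ reproduces the elements of $\bar V_{k_l}$. Since $k_l\ge n/(2\lambda^24^l)$, it follows from (1.1) that
$$\|W\mu-\mu\|\le(\|W\|_{op}+1)\Delta_{k_l}\le n^{o(1)}(4^l/n)^\alpha.\tag{2.1}$$

We first study the pilot error $e_i=\mu_i-p_i$. Let $\beta_{li}$ be the maximum of $|(W\mu)_i-\mu_i|$ over the pilot blocks of level $l$. Then $\|\beta_l\|\le n^{o(1)}(4^l/n)^\alpha$. For each of these blocks, (1.1) and Chebyshev's inequality give
$$P\big(|(W\varepsilon)_i|>2^{-l-1}\big)\le1/\lambda$$
for large $n$. The blocks are disjoint, so this event occurs for at least half of them with probability at most $2^J\lambda^{-J/2}$. This tends to zero faster than any power of $1/n$. Hence, with probability tending to one,
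$$|m_{li}-\mu_i|\le\beta_{li}+2^{-l-1}\quad\text{for all }l\text{ and }i.\tag{2.2}$$

Assume (2.2) and fix $i$. Call level $l$ *good* if $\beta_{li}\le2^{-l-1}$, and *bad* otherwise. At a good level the interval $[m_{li}-2^{-l},m_{li}+2^{-l}]$ contains $\mu_i$. Projection onto an interval containing $\mu_i$ does not increase the distance to $\mu_i$. Therefore $|e_i|\le2^{1-l}$ whenever the levels $0,\dots,l$ are all good. There are three cases.

- If no level is bad, then $|e_i|\le2^{1-L}$.
- If the smallest bad level is $l\ge1$, then $|e_i|\le2^{2-l}\le8\beta_{li}$.
- If level $0$ is bad, then $|e_i|\le\beta_{0i}+3/2\le4\beta_{0i}$.

Consequently, for every $l_0\le L$,
$$|e_i|\le2^{1-l_0}+8\sum_{l\le l_0}\beta_{li},\qquad \min(e_i^2,|e_i|)\le4^{1-L}+32\sum_{l\le L}2^{-l}\beta_{li}.$$
Choose $l_0$ with $2^{l_0}\le n^{\alpha/(2\alpha+1)}<2^{l_0+1}$, and note that $2^{-l}(4^l/n)^\alpha\le n^{-\alpha}+n^{-1/2}$ for all levels. We obtain
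$$\|e\|\le n^{-\alpha/(2\alpha+1)+o(1)},\qquad \|\min(e^2,|e|)\|\le n^{o(1)}(n^{-\alpha}+n^{-1/2}).\tag{2.3}$$

Next we treat the pseudo-responses. Put $\Psi(u)=E[\psi(\varepsilon_1+u)]$ and $\kappa=\Psi'(0)$. Jensen's inequality gives $\kappa\ge1/(1+M)$. Since $0<\psi'\le1$ and $|\psi''|\le1$,
$$|\Psi(u)-\Psi(0)-\kappa u|\le\min(u^2,|u|)\tag{2.4}$$
and
$$|\hat\kappa-\kappa|\le\operatorname*{ave}_{j\in S_0}|e_j|+\Big|\operatorname*{ave}_{j\in S_0}\psi'(\varepsilon_j)-\kappa\Big|\le\|e\|\log n+O_p(N^{-1/2}).$$
So there is an event in $\mathscr G$, with probability tending to one, on which (2.3) holds, $|\hat\kappa-\kappa|\le n^{-\alpha/(2\alpha+1)+o(1)}$ and $\hat\kappa\ge\kappa/2$. The bounds below refer to this event.

For $j$ in a main block we can write $Y_j^*=\mu_j+\Psi(0)/\hat\kappa+\zeta_j+\eta_j$ with
$$\zeta_j=\frac{\Psi(e_j)-\Psi(0)-\hat\kappa e_j}{\hat\kappa},\qquad \eta_j=\frac{\psi(\varepsilon_j+e_j)-\Psi(e_j)}{\hat\kappa}.$$
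The $\zeta_j$ are $\mathscr G$-measurable. Given $\mathscr G$, the $\eta_j$ are independent, centered and bounded by $2\pi(1+M)$. From (2.3), (2.4) and $2\alpha/(2\alpha+1)\ge\min(\alpha,1/2)$ we get
$$\|\zeta\|\le\frac2\kappa\big(\|\min(e^2,|e|)\|+|\hat\kappa-\kappa|\,\|e\|\big)\le n^{o(1)}(n^{-\alpha}+n^{-1/2}).\tag{2.5}$$

Let $\Pi$ denote restriction to $I$ followed by centering. Since $W_{la}$ reproduces constants, the asserted representation holds with
$$b_{la}=\Pi(W_{la}\mu-\mu+W_{la}\zeta),\qquad z_{la}=\Pi W_{la}\eta.$$
The $z_{la}$ are conditionally independent because the main blocks are disjoint. Bound (1.2) follows from (1.1), (2.1) and (2.5).

The spectral norm of $\Pi W_{la}$ is at most that of $W_{la}$, and its rows have at most twice the largest Euclidean length of the rows of $W_{la}$. Thus (1.1) implies (1.3) for large $n$. Finally, Hoeffding's inequality for sums of independent bounded variables gives
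$$P\big(2^l|z_{lai}|>\lambda^{-1/2}\mid\mathscr G\big)\le2\exp\big(-\lambda/(C(\log n)^4)\big).$$
Summing over $l$, $a$ and $i$ shows that $P(\Omega)\to1$. □

## 3. Proof of Theorem 2

Divide the cube into $k=q^m$ equal cells, with $q$ chosen below. The *core* of a cell is the concentric cube of half its side length. In (a) and (b) the covariates are uniform on the union of the cores, where their density is $2^m$.

For $\theta\in\mathbb R^k$, rescaled copies of one smooth bump function give a function $r_\theta$ that equals $\theta_c$ on core $c$ and has Hölder norm at most $Ck^\alpha\max_c|\theta_c|$. Put $\tau=k^{-\alpha}/\log n$. In all our priors the $\theta_c$ are i.i.d. with $E\exp(\theta_c^2/(4\tau^2))\le2$, and $k$ is bounded by a power of $n$. By Markov's inequality, $r_\theta$ then has norm at most one with probability tending to one.

In each case we give two priors, paired with error distribution functions $F_+$ and $F_-$ satisfying (F), such that the total variation distance between the two laws of the data tends to zero. No estimator can be closer than $\|F_+-F_-\|_\infty/2$ to both $F_+$ and $F_-$, so this quantity is a lower rate.

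(a) Take $q=\lceil n^{1/(2s+m)}\rceil$ and $\omega=(\log n)/\tau$. With $\varphi$ the standard normal density, let
$$f_\pm(t)=\varphi(t)(1\pm\omega^{-\xi}\cos\omega t)/\nu_\pm,\qquad \nu_\pm=1\pm\omega^{-\xi}e^{-\omega^2/2}.$$
These are symmetric densities and satisfy (F) if $M$ is large. Integration over $[0,\pi/(2\omega)]$ shows that
$$\|F_+-F_-\|_\infty\ge(2\varphi(0)+o(1))\,\omega^{-1-\xi}.$$
The right-hand side has order $n^{-\alpha(1+\xi)/(2\alpha+1)}(\log n)^{-2-2\xi}$.

Consider $\Lambda_+=(2\pi/\omega)\mathbb Z$ and $\Lambda_-=\Lambda_++\pi/\omega$. Pair $f_\pm$ with the prior on $\Lambda_\pm$ whose weights are proportional to $\exp(-\theta^2/(2\tau^2))$. For $0<h\le2\tau^{-2}$, Poisson's summation formula gives, uniformly in $h$ and $y\in\mathbb R$,
$$\sum_{\theta\in\Lambda_\pm}e^{-h(\theta-y)^2/2}=\frac\omega{\sqrt{2\pi h}}\Big(1+O\Big(\sum_{j\ge1}e^{-j^2\omega^2/(2h)}\Big)\Big)=\frac\omega{\sqrt{2\pi h}}\big(1+O(n^{-2})\big).\tag{3.1}$$
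Taking $h=\tau^{-2}/2$ and $h=\tau^{-2}$ verifies the exponential moment bound.

The number $n_c$ of covariates in cell $c$ has mean $n/k\le k^{2\alpha}=\tau^{-2}/(\log n)^2$. By the binomial Chernoff bound, $\max_cn_c\le\tau^{-2}$ with probability tending to one. Fix such covariates. For both signs and all $\theta\in\Lambda_\pm$,
$$f_\pm(y-\theta)=\varphi(y-\theta)(1+\omega^{-\xi}\cos\omega y)/\nu_\pm .$$
The responses in cell $c$ therefore have joint density
$$\nu_\pm^{-n_c}\prod_i(1+\omega^{-\xi}\cos\omega y_i)\cdot\frac{\sum_{\theta\in\Lambda_\pm}e^{-\theta^2/(2\tau^2)}\prod_i\varphi(y_i-\theta)}{\sum_{\theta\in\Lambda_\pm}e^{-\theta^2/(2\tau^2)}}.$$
Complete the square in the numerator, and apply (3.1) there with $h=\tau^{-2}+n_c$ and in the denominator with $h=\tau^{-2}$. The fractions for the two signs then agree up to a factor $1+O(n^{-2})$. Also $\nu_\pm=1+O(n^{-2})$. The cells are independent and at most $n$ are occupied, so the ratio of the two densities of all responses is uniformly $1+O(1/n)$. This proves (a).

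(b) Take $q=\lceil n^{2/(4s+m)}\rceil$. Compare $\theta_c\sim N(0,\tau^2)$ and standard normal errors with $\theta=0$ and $N(0,1+\tau^2)$ errors. The distance between the error distribution functions has order $\tau^2$, that is, $n^{-4\alpha/(4\alpha+1)}(\log n)^{-2}$.

Given the covariates, the responses are centered normal, with covariance matrix $(1+\tau^2)\mathrm{Id}+\tau^2Q$ in the first case and $(1+\tau^2)\mathrm{Id}$ in the second. Here $Q_{ij}=1$ if $i\ne j$ and $X_i$, $X_j$ share a cell, and $Q_{ij}=0$ otherwise. The eigenvalues $x_i$ of $\tau^2Q/(1+\tau^2)$ are at least $-1/2$. Hence the Kullback–Leibler divergence is
$$\tfrac12\sum_i\big(x_i-\log(1+x_i)\big)\le\tau^4\operatorname{tr}Q^2.$$
Its expectation is at most $\tau^4n^2/k\le(\log n)^{-4}$, and Pinsker's inequality proves (b).

(c) Take $q=\lceil n^{1/m}\rceil$, place the covariates at the centers of distinct cells, and use the priors of (b). Now $Q=0$, so the two laws coincide, and $\tau^2$ has order $n^{-2\alpha}(\log n)^{-2}$. □

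## 4. Auxiliary results

In this section $n$ is large, and $I$ is a fixed index set with $n/2\le|I|\le n$. The first result, applied with $k=2k_l$, provides the blocks.

**Proposition 1.** *Let $|T|\le n$, and let $V\ne\{0\}$ be a subspace of $\mathbb R^T$ of dimension at most $k\le2n/\lambda^2$. Then there is a set $S\subset T$ with $|S|\le3N$ such that the least squares fit in $V$ to data on $S$ is unique, and its matrix $W$ of fitted values on $T\setminus S$ satisfies*
$$\|W\|_{op}^2\le2n/N,\qquad \max_i\sum_jW_{ij}^2\le2nk/N^2.$$

*Proof.* We use the following consequence of Theorem 1.1 in Tropp (2012). Suppose independent positive semidefinite matrices of order at most $k$ have spectral norms at most $R$, and their sum has mean $q\,\mathrm{Id}$. Then the smallest eigenvalue of the sum is below $q/2$ with probability at most $k\exp(-q/(8R))$.

Let the columns of $U$ be a Euclidean orthonormal basis of $V$, and let $u_i^\top$ be its rows. Since $\sum_i|u_i|^2\le k$, the set $S'=\{i:|u_i|^2>k/N\}$ has at most $N$ elements. Form $S''$ by selecting each other index independently with probability $q=N/n$. The matrix
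$$q\sum_{i\in S'}u_iu_i^\top+\sum_{i\in S''}u_iu_i^\top$$
has mean $q\,\mathrm{Id}$. After splitting the deterministic terms into small equal pieces we may take $R=k/N$. The exceptional probability is then at most $n\exp(-\lambda^2/(16(\log n)^4))$, which tends to zero. Also $P(|S''|>2N)\le1/2$.

Hence some $S=S'\cup S''$ has $|S|\le3N$ and $G=\sum_{i\in S}u_iu_i^\top\succeq(q/2)\mathrm{Id}$. For this set $W=U_{T\setminus S}G^{-1}U_S^\top$, and
$$WW^\top=U_{T\setminus S}G^{-1}U_{T\setminus S}^\top\preceq(2/q)\,U_{T\setminus S}U_{T\setminus S}^\top.$$
Both bounds follow, the second because $|u_i|^2\le k/N$ for $i\notin S$. □

**Proposition 2.** *Let $\omega\ge1$, and let $B$ satisfy $\|B^{(q)}\|_\infty\le H\omega^q$ for all $q\ge0$. Let $b_1,\dots,b_J$ be fixed vectors and $z_1,\dots,z_J$ independent centered random vectors in $\mathbb R^I$, all with coordinate sum zero. Suppose $\|b_a\|\le g$, and the covariance matrices $\Gamma_a$ of the $z_a$ satisfy $\|\Gamma_a\|_{op}\le C(\log n)^2$ and $\omega^2\max_i(\Gamma_a)_{ii}\le1/\lambda$. Put $u=\min(1,\omega g)$ and*
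$$D(t)=\sum_Ac_A\operatorname*{ave}_{i\in I}B\Big(t+\operatorname*{ave}_{a\in A}(b_{ai}+z_{ai})\Big)-B(t).$$
*If $\Omega$ is an event on which $\omega\max_{a,i}|z_{ai}|\le\lambda^{-1/2}$, then*
$$E[\mathbf 1_\Omega\|D\|_\infty]\lesssim H\big(u^2+\omega n^{-1/2}(u+\lambda^{-1/2})\big).$$

*Proof.* Since $\|D\|_\infty\lesssim H$, we may assume $u=\omega g<1$. For $x\in\mathbb R^J$ write $x_A=\operatorname{ave}_{a\in A}x_a$. The polarization identity reads
$$\sum_Ac_Ax_A^q=P_q(x):=\binom Jq^{-1}\sum_{|A|=q}\ \prod_{a\in A}x_a,\qquad q=0,\dots,J,\tag{4.1}$$
with $P_0=1$. To verify it, write $|A|^Jx_A^q$ as the sum of $x_{a_1}\cdots x_{a_q}$ over $(a_1,\dots,a_J)\in A^J$. The alternating sum over $A$ retains exactly those tuples that are permutations of $(1,\dots,J)$.

Let
$$Q(t,x)=\sum_Ac_AB(t+x_A)-B(t)-B'(t)P_1(x)$$
and $\delta_i=(b_{ai}+z_{ai})_{a\le J}$. Because the coordinate sums vanish, $D(t)=\operatorname{ave}_iQ(t,\delta_i)$. We have
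$$|Q(t,x)|\lesssim H(1+\omega\max_a|x_a|),\tag{4.2}$$
and Taylor's formula and (4.1) give
$$\Big|Q(t,x)-\sum_{q=2}^J\frac{B^{(q)}(t)}{q!}P_q(x)\Big|\lesssim H(\omega\max_a|x_a|)^{J+1}.\tag{4.3}$$

Put $\beta_i=\omega\max_a|b_{ai}|$, so that $\operatorname{ave}_i\beta_i^2\lesssim u^2$. Consider $x=\delta_i$ on $\Omega$. If $\beta_i>1$, the bound in (4.2) is $\lesssim H\beta_i^2$. If $\beta_i\le1$, the bound in (4.3) is $\lesssim H(\beta_i^2+\lambda^{-(J+1)/2})$. Multiplying out the products in $P_q(\delta_i)$ and using $\lambda^J\ge n$, we find
$$\mathbf 1_\Omega\|D\|_\infty\lesssim H\Big(u^2+(n\lambda)^{-1/2}+\sum_{|A|\ge2}\ \sum_{A'\subset A}|T_{AA'}|\Big),$$
where $A'$ ranges over all subsets of $A$ and
$$T_{AA'}=\operatorname*{ave}_{i\in I}\ w_i\prod_{a\in A'}\omega z_{ai},\qquad w_i=\mathbf 1[\beta_i\le1]\prod_{a\in A\setminus A'}\omega b_{ai}.$$
There are at most $3^J\lesssim1$ such terms, and the $w_i$ are deterministic with $|w_i|\le1$.

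If $A'$ is empty, then $|w_i|\le\beta_i^2$ and $|T_{AA'}|\lesssim u^2$. Otherwise, independence gives $E[T_{AA'}^2]=|I|^{-2}w^\top\Sigma w$, where $\Sigma$ is the entrywise product of the matrices $\omega^2\Gamma_a$, $a\in A'$. For positive semidefinite $\Gamma$ and $\Gamma'$, Schur's product theorem applied to $\|\Gamma\|_{op}\mathrm{Id}-\Gamma$ and $\Gamma'$ shows that $\|\Gamma\circ\Gamma'\|_{op}\le\|\Gamma\|_{op}\max_i\Gamma'_{ii}$. Therefore
$$E[T_{AA'}^2]\lesssim\omega^2n^{-1}\lambda^{1-|A'|}\operatorname*{ave}_iw_i^2 .$$
For $|A'|\ge2$ this is $\lesssim\omega^2/(n\lambda)$. For $|A'|=1$ we have $|w_i|\le\beta_i$, and it is $\lesssim\omega^2u^2/n$. □

**Proposition 3.** *Let $f\le M$, and let $\delta_i$, $i\in I$, be constants. Suppose $l\ge1$ or $\operatorname{ave}_i|\delta_i|\le1$. Put $u=\min(1,2^l\operatorname{ave}_i|\delta_i|)$, $h_i=\chi_l(\cdot+\delta_i)-\chi_l$ and*
$$Z(t)=|I|^{-1/2}\sum_{i\in I}\big(h_i(t-\varepsilon_i)-E[h_i(t-\varepsilon_i)]\big).$$
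*Then $E[\|Z\|_\infty^4]\le C(2^{-l}u+1/n)$.*

*Proof.* Let $\omega=2^l$. By scaling, $h_i$ and $h_i'/\omega$ are bounded by $C$ and have $L_1$-norms at most $C|\delta_i|$. For $l\ge1$ these norms are also at most $C/\omega$. In either case their averages over $i$ are at most $Cu/\omega$.

It follows that $v(t)=\operatorname{ave}_iE[h_i^2(t-\varepsilon_i)]$ satisfies $\int v\le Cu/\omega$ and, since $f$ is bounded, $\|v\|_\infty\le Cu/\omega$. Independence and boundedness of the summands give $E[Z^4(t)]\le3v^2(t)+Cv(t)/n$. The same argument applies to $Z'/\omega$. Thus
$$E\int Z^4+\omega^{-4}E\int(Z')^4\le C\Big(\frac{u^2}{\omega^2}+\frac u{n\omega}\Big).$$
Since $Z$ vanishes at infinity, $\|Z\|_\infty^4\le4\int|Z|^3|Z'|$. Hölder's inequality now yields $E[\|Z\|_\infty^4]\le C(u^2/\omega+u/n)$, and the claim follows from $u\le1$. □
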